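# A Capacity Criterion for Planar Reach-Avoid Games with Heterogeneous Defender-Side Information Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planar reach-avoid game between one attacker and any number of faster defenders, each with its own speed, capture radius and information delay. A capture radius may be arbitrarily small compared with the distance the attacker covers during the delay. For deterministic defender strategies, we determine up to constant factors which teams can guarantee capture. The answer is one explicit number, the *delay capacity*: sweep rates add within a delay scale, and different scales add after being raised to the power $2/3$. A team of large capacity captures the attacker near its initial Apollonius disks. Against a team of small capacity, an attacker that does not start too close can follow any ray forever, with bounded error and at nearly full speed. The constants are not sharp, but they depend only on a lower bound for the defenders' speed advantage.

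## I. Introduction

In a reach-avoid game, an attacker tries to enter a target region before the defenders intercept it [1]. When the defenders are faster and observe the attacker without delay, the outcome is described by dominance regions bounded by Apollonius circles or Cartesian ovals [2], [3].

Information delay has been studied since Isaacs [1, Ch. 12]. Classical work reduces certain delayed games to games of perfect information, or solves fixed-duration games in mixed strategies [4], [5]. Linear interception problems with delayed estimates are treated in [6], [7]. A separate literature considers searchers who never observe the evader and must clear its expanding uncertainty set by sweeping [8], [9].

The closest work is that of Zhao, Yan, He and Duan [10]. They introduced a multiplayer reach-avoid game in which defender $D_i$ has speed $\bar v_{D_i}$, capture radius $r_i$ and delay $\tau_i$, and the attacker has speed $\bar v_A$. Their analysis requires $r_i>\bar v_A\tau_i$, so that arriving at the attacker's last observed position already implies capture. They motivate this condition by arguing that a defender could otherwise only trail the attacker. This leaves open the basic question about their model: how much delay can a team tolerate?

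This article answers that question up to constant factors, for deterministic strategies in the plane. Order the defenders so that $\tau_1\le\dots\le\tau_N$, and let $M_i=\sum_{j\le i}\bar v_{D_j}r_j$, with $M_0=0$. Define the *delay capacity*
$$
\mathcal C=\sum_{i=1}^N\frac{M_i^{2/3}-M_{i-1}^{2/3}}{(\bar v_A^2\tau_i)^{2/3}}. \tag{1}
$$
We keep the start-up conditions of [10] and assume $\bar v_{D_i}\ge(1+\varepsilon)\bar v_A$. The main contributions are as follows.

1. We construct defender strategies that guarantee capture once $\mathcal C$ exceeds a constant depending only on $\varepsilon$. Every individual defender may be arbitrarily weak.
2. We prove the converse. If $\mathcal C$ is below an absolute constant, the attacker evades forever and reaches every target that contains a disk of radius $\bar v_A\tau_N$.
3. For every team, we show that the fraction of long-run speed which the defenders can deny the attacker is of order $\min\{1,\mathcal C\}$. No logarithm or dependence on $N$ separates the two bounds.

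The exponent has a simple heuristic explanation. An attacker that gives up only a fraction $\delta$ of its speed is predictable, over a time $\tau$, to within a rectangle with sides of order $\delta\bar v_A\tau$ and $\sqrt\delta\,\bar v_A\tau$. A defender can sweep this rectangle if $\delta^{3/2}\lesssim\bar v_Dr/(\bar v_A^2\tau)$. Defenders with longer delays then face a slower attacker, and the losses accumulate.

Several tools are classical: parallel pursuit [5], the ordering of Lebesgue's space-filling curve [11], and Macbeath regions [12]. Evasion on a hierarchy of scales appears in Chernous'ko's strategy against many slower pursuers [13] and in Gács's solution of the angel problem [14].

Section II formulates the problem. Sections III and IV construct the strategies of the defenders and the attacker. Section V gives the winning conditions and examples, and Section VI concludes.

## II. Problem Formulation

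Choose the unit of time so that $\bar v_A=1$, and write $\alpha_i=\bar v_{D_i}$. The attacker $A$ follows a $1$-Lipschitz path $\mathbf x_A:[0,\infty)\to\mathbb R^2$. Defender $D_i$ follows an $\alpha_i$-Lipschitz path $\mathbf x_{D_i}$. The initial positions are fixed, and $r_i,\tau_i>0$. Capture occurs when $\|\mathbf x_A(t)-\mathbf x_{D_i}(t)\|\le r_i$ for some $i$.

A *team strategy* assigns defender paths to each attacker path so that $\mathbf x_{D_i}(t)$ depends only on the restriction of $\mathbf x_A$ to $[0,t-\tau_i]$. Delayed observations of teammates add nothing, because they are functions of this restriction. The team *guarantees capture* if some team strategy captures every attacker path. For a closed target $\mathcal T$, the cost $J$ is the infimum of $\operatorname{dist}(\mathbf x_A(t),\mathcal T)$ up to capture.

**Assumption 1** (Initial Conditions and Speeds). For some $\varepsilon\in(0,1]$ and every $i$:

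1. $D_i$ is stationary on $[0,\tau_i]$;
2. $\|\mathbf x_{D_i}(0)-\mathbf x_A(0)\|>r_i+\tau_i$;
3. $\alpha_i\ge1+\varepsilon$.

These conditions come from [10], with the speed advantage made quantitative. We do not assume $r_i>\tau_i$.

Both proofs divide the team by delay scale. Given $t_0>0$ and $\Lambda\ge2$, put
$$
t_k=t_0\Lambda^k,\qquad G_k=\{i: t_k\le\tau_i<t_{k+1}\},\qquad \Gamma_k=\frac1{t_k}\sum_{i\in G_k}\alpha_ir_i\qquad(k\in\mathbb Z).
$$

**Lemma 1** (Capacity by Scales). $\mathcal C\le\sum_k\Gamma_k^{2/3}\le3\Lambda^{2/3}\mathcal C$.

*Proof.* Since $s\mapsto s^{2/3}$ is subadditive, the terms of (1) with $i\in G_k$ sum to at most $\Gamma_k^{2/3}$.

For the second inequality, let $M(t)=\sum_{\tau_i\le t}\alpha_ir_i$. Then $\mathcal C=\frac23\int_0^\infty M(t)^{2/3}t^{-5/3}\,dt$. On $[t_{k+1},t_{k+2}]$ we have $M(t)\ge\Gamma_kt_k$. This interval therefore contributes at least $\Gamma_k^{2/3}\Lambda^{-2/3}(1-\Lambda^{-2/3})\ge\frac13\Lambda^{-2/3}\Gamma_k^{2/3}$. ∎

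## III. Strategies for the Defenders

We first consider one group $G$ whose delays are all at most $\tau$. Its members use only the history of the *shadow* $\mathbf z(t)=\mathbf x_A(t-\tau)$. Set
$$
\sigma=\frac\varepsilon4,\qquad L=\frac\sigma6\sum_{i\in G}\alpha_ir_i,\qquad h=\frac{5\tau}\sigma,\qquad P=\frac{12h}{\sigma}.
$$

### A. Approach and Formation

Let $\mathcal R_i=\{\mathbf x:\alpha_i\|\mathbf x-\mathbf x_A(0)\|\le\|\mathbf x-\mathbf x_{D_i}(0)\|\}$ be the initial Apollonius disk of $D_i$. The next lemma is classical [5].

**Lemma 2** (Reaching the Shadow). Each $D_i$, $i\in G$, can reach the shadow by time $\tau+\|\mathbf x_{D_i}(0)-\mathbf x_A(0)\|/(\alpha_i-1)$, with the shadow remaining in $\mathcal R_i$ until then.

*Proof.* Put $\mathbf d=\mathbf x_{D_i}(0)-\mathbf x_A(0)$, and let $\nu(t)>0$ solve $\|\dot{\mathbf z}-\nu\mathbf d\|=\alpha_i$. From time $\tau$, follow $\mathbf z(t)+(1-\int_\tau^t\nu)\mathbf d$ until the bracket vanishes. The time bound follows from $\nu\|\mathbf d\|\ge\alpha_i-1$. The points $\mathbf x_A(0)+\dot{\mathbf z}/\nu$ lie in $\mathcal R_i$, and $\mathbf z(t)$ is an average of these points and $\mathbf x_A(0)$. ∎

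The group can act as a single segment of length $L$, which we call its *rake*. Divide the segment into pieces of lengths $\sigma\alpha_ir_i/6$. Defender $D_i$ shuttles along its piece at speed $\sigma\alpha_i$ relative to the segment.

**Lemma 3** (The Rake). Suppose $L\le2\tau$. The group can maintain a rake that is translated at speed at most $1+\sigma$ during an interval of length $h$. An attacker that touches the rake in this interval is captured in this interval.

*Proof.* The speed required of $D_i$ is at most $1+\sigma+\sigma\alpha_i$. This is at most $\alpha_i$, because $(1+\varepsilon)(1-\sigma)\ge1+\sigma$.

The shuttle has period $r_i/3\le 2L/\sigma\le h$. If $A$ touches a point of the $i$th piece, then $D_i$ visits that point of the rake at some time in the interval, at most $r_i/3$ earlier or later. The speed of $A$ relative to the rake is less than $3$, so $A$ is then within $r_i$ of $D_i$. ∎

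Call the group *strong* if $L\ge2\tau$. A strong group that has assembled at the shadow captures $A$ within time $2h$. Indeed, decrease its radii so that $L=2\tau$. In the frame of the shadow, $A$ stays in a fixed square of side $2\tau$. The group forms its rake on one side and carries it to the opposite side at relative speed $\sigma$.

### B. Slowing the Attacker

Suppose now that the group is not strong, and put
$$
\mu=10^{-8}\sigma^4,\qquad\delta=\mu(L/P)^{2/3}\le\mu,\qquad\beta(T)=\delta P^{1/4}T^{3/4}.
$$
The function $\beta$ will bound the bursts of speed that groups with shorter delays cannot prevent. To tolerate these bursts, we use a recursive sweep.

**Lemma 4** (Recursive Sweep). A segment of length $L$, parallel to the $x$-axis and initially centered at the origin, has a translation of speed at most $\sigma$ and duration at most $h$ with the following property. It meets every continuous path $(x(t),y(t))$ that stays in $\{|x|\le15\delta P,\ |y|\le4\sqrt\delta P\}$ and satisfies
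$$
x(t)-x(s)+\frac{(y(t)-y(s))^2}{2(t-s)}\le\beta(t-s)\qquad(s<t). \tag{2}
$$

*Proof.* The given rectangle has depth $0$. A rectangle of depth $j$, with half-sides $X_j,Y_j$, has four children. They are its quadrants, enlarged on both sides by
$$
p_j=\delta P\,2^{-3j/2}\ \text{ in }x,\qquad q_j=10\sqrt\delta P\,2^{-3j/2}\ \text{ in }y.
$$
Thus $X_{j+1}=X_j/2+p_j$ and $Y_{j+1}=Y_j/2+q_j$. Summing geometric series gives
$$
X_j\le22\,\delta P\,2^{-j},\qquad Y_j\le73\sqrt\delta P\,2^{-j}.
$$

Let $n\ge0$ be least with $44\,\delta P2^{-n}\le L$. We define a *tour* of each rectangle, beginning and ending with the segment centered at its center. At depth $n$, move to one extreme value of $y$, then to the other, and return. At depth $j<n$, tour the two children with larger $x$ and then the two with smaller $x$, returning to the center after each.

The tour lengths $\ell_j$ satisfy $\ell_j\le4\ell_{j+1}+400\sqrt\delta P2^{-j}$, with $\ell_{n+1}=0$. Since $2^n\le\max\{1,88\,\delta P/L\}$,
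$$
4^j\ell_j\le800\sqrt\delta P2^n\le800P\max\{\mu^{1/2},88\mu^{3/2}\}\le\frac{\sigma^2P}{12}=\sigma h .
$$
At speed $\sigma$, a tour of depth $j$ therefore lasts at most $h4^{-j}\le P4^{-j}$.

We show by downward induction that a path satisfying (2) which stays in a rectangle throughout its tour meets the segment. At depth $n$ this follows from $L\ge2X_n$ and the intermediate value theorem.

At depth $j<n$, inequality (2) gives, for times $s<t$ in the tour,
$$
x(t)-x(s)\le p_j,\qquad (y(t)-y(s))^2\le2P4^{-j}(p_j+2X_j)\le q_j^2 .
$$
Take a time $t'$ between the second and third child tours, and a quadrant containing the path at $t'$. If this quadrant has larger $x$, the inequalities keep the path in the corresponding child at all earlier times of the tour. Otherwise they keep it there at all later times. In both cases the path stays in that child throughout the child's tour. ∎

**Lemma 5** (One Round). Let $0\le v\le1$, and suppose the group is at the shadow at time $s_0$. It has a strategy on $[s_0,s_0+P]$ that always ends at the shadow and has the following property. If $A$ is not captured in this interval and satisfies
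$$
\|\mathbf x_A(t)-\mathbf x_A(s)\|\le v(t-s)+\beta(t-s)\qquad(s_0\le s<t\le s_0+P), \tag{3}
$$
then
$$
\|\mathbf x_A(s_0+P)-\mathbf x_A(s_0)\|\le(v-\delta)P. \tag{4}
$$

*Proof.* Let $s_1=s_0+P/2$ and $\mathbf a=\mathbf x_A(s_1)-\mathbf x_A(s_0)$. Choose a unit vector $\mathbf e$ with $\mathbf a=\|\mathbf a\|\mathbf e$. Use the moving frame with origin $\mathbf x_A(s_1)+v(t-s_1)\mathbf e$ and $x$-axis along $\mathbf e$.

The group follows the shadow until time $s_1+\tau$. It then knows the frame and is within $\tau$ of its origin. Moving at relative speed at most $\sigma$, it forms its rake at the origin within time $h$. It maintains the rake for a further time $h$ and performs the sweep of Lemma 4. Every member is then within $5h$ of the shadow and rejoins it within time $5h/\sigma$. This fits in the round, since $\tau+2h+5h/\sigma\le P/2$.

Suppose that (3) holds and (4) fails. For $\mathbf d=\mathbf x_A(t)-\mathbf x_A(s)$,
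$$
(y(t)-y(s))^2=\|\mathbf d\|^2-(\mathbf e\cdot\mathbf d)^2\le2(t-s)(\|\mathbf d\|-\mathbf e\cdot\mathbf d). \tag{5}
$$
Since $x(t)-x(s)=\mathbf e\cdot\mathbf d-v(t-s)$, inequalities (3) and (5) imply (2).

It remains to locate $A$. Put $\eta=\delta P$ and $\mathbf b=\mathbf x_A(s_1+T)-\mathbf x_A(s_1)$, where $0\le T\le P/2$. By (3) and the failure of (4),
$$
\|\mathbf a\|\le vP/2+\eta,\qquad\|\mathbf b\|\le vT+\eta,\qquad\|\mathbf a+\mathbf b\|\ge v(P/2+T)-2\eta .
$$
Hence $\|\mathbf b\|\ge vT-3\eta$. The case $T=0$ gives $\|\mathbf a\|\ge vP/2-2\eta$, so $\|\mathbf b\|\le\|\mathbf a\|+3\eta$. Moreover,
$$
\|\mathbf a\|(\|\mathbf b\|-\mathbf e\cdot\mathbf b)=\tfrac12\big[(\|\mathbf a\|+\|\mathbf b\|)^2-\|\mathbf a+\mathbf b\|^2\big]\le4\eta(\|\mathbf a\|+\|\mathbf b\|).
$$
If $\|\mathbf a\|\ge3\eta$, this gives $\|\mathbf b\|-\mathbf e\cdot\mathbf b\le12\eta$. Otherwise the same bound follows from $\|\mathbf b\|\le6\eta$.

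Thus $|x|\le15\delta P$ throughout the second half of the round, and $y^2\le12\delta P^2$ by (5). Lemmas 3 and 4 show that $A$ is captured. ∎

### C. Combining the Delay Scales

**Theorem 1** (Guaranteed Slowdown and Capture). Under Assumption 1, there are constants $c_\varepsilon\in(0,1]$ and $C_\varepsilon$, depending only on $\varepsilon$, and a team strategy with the following properties.

1. Every path that is never captured satisfies $\limsup_{t\to\infty}\|\mathbf x_A(t)\|/t\le1-c_\varepsilon\mathcal C$.
2. If $c_\varepsilon\mathcal C>1$, every path is captured by time
$$
\max_i\frac{\|\mathbf x_{D_i}(0)-\mathbf x_A(0)\|}{\alpha_i-1}+C_\varepsilon\tau_N ,
$$
and it stays within $C_\varepsilon\tau_N$ of $\bigcup_i\mathcal R_i$ until capture.

*Proof.* Use the groups of Lemma 1 with $t_0=1$ and $\Lambda=16$. Give each nonempty $G_k$ the common delay $t_{k+1}\le16\tau_N$. Its members approach their shadow by Lemma 2 and then follow it.

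Let $t_*$ be the time of the last arrival. Lemma 2 bounds $t_*$, and shows that $A$ stays within $16\tau_N$ of $\bigcup_i\mathcal R_i$ until $t_*$. For part 2 it thus suffices to capture within a constant multiple of $\tau_N$ after $t_*$. A strong group does so, and then part 1 is vacuous. We may therefore assume that no group is strong.

The parameters of $G_k$ are
$$
P_k=60t_{k+1}/\sigma^2,\qquad\delta_k=\mu(\sigma^3\Gamma_k/5760)^{2/3}.
$$
Put $\omega_k=\delta_kP_k^{1/4}$. Keep the first nonempty group. Proceeding upward, keep a group exactly when its $\omega$ is at least four times that of the last group kept.

If $G_j$ is discarded and $G_k$ was the last group kept, then $\delta_j\le4\cdot2^{k-j}\delta_k$. The kept groups therefore carry at least one fifth of $\sum_k\delta_k$. By Lemma 1, their $\delta_k$ sum to at least $c_\varepsilon\mathcal C$, where $c_\varepsilon=\frac\mu5(\sigma^3/5760)^{2/3}$.

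Renumber the kept groups $1,2,\dots$, and put $v_k=1-\delta_1-\dots-\delta_k$, with $v_0=1$ and $\omega_0=0$. Let $K$ be the first index with $v_K<0$, or the last index if there is none. Once it has assembled, group $k\le K$ plays Lemma 5 with $v=v_{k-1}$ on each subsequent round $[lP_k,(l+1)P_k]$.

Let $I\subset[t_*,\infty)$ be an interval without capture whose endpoints are multiples of $P_K$. They are then multiples of every $P_k$ with $k\le K$. We claim that
$$
\|\mathbf x_A(t)-\mathbf x_A(s)\|\le v_k(t-s)+4\omega_k(t-s)^{3/4}\qquad(s<t\text{ in }I) \tag{6}
$$
for $0\le k\le K$. For $k=0$ this is the speed bound.

Assume (6) for $k-1$. Since $4\omega_{k-1}\le\omega_k$, it implies (3) for group $k$. On each of that group's rounds in $I$, the displacement is therefore at most $v_kP_k$. On an interval of length $T\le P_k$, it is at most
$$
v_kT+\delta_kT+4\omega_{k-1}T^{3/4}\le v_kT+2\omega_kT^{3/4}.
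$$
Every $[s,t]\subset I$ consists of full rounds and at most two such intervals. This proves (6).

If $v_K<0$, no round of group $K$ after $t_*$ can pass without capture, since its displacement would be negative. Capture then occurs by $t_*+2P_K$. This is always the case when $c_\varepsilon\mathcal C>1$. If $v_K\ge0$, then $v_K\le1-c_\varepsilon\mathcal C$, and (6) gives part 1. ∎

## IV. Strategy for the Attacker

As observed in [10], an attacker that knows the team strategy can predict $D_i$ for the next $\tau_i$ units of time. We use this by planning a coarse route against the defenders with long delays and refining it as the others become predictable.

Defenders at many scales can reinforce the same barrier, so the refinement must not lose a constant factor at each scale. Instead, where the route is exposed, we keep its velocity unchanged and let unused speed accumulate.

Notation in this section is independent of Section III. Fix the absolute constants
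$$
\theta=10^{-13},\qquad\Lambda=2/\theta,\qquad\rho=\theta/16,\qquad\kappa=(\rho/16)^2/304 .
$$
Let $T_k=T_0\Lambda^k$, with $T_0$ so small that $10T_1\le\tau_1$ and $(2+\alpha_i)T_0\le r_i$ for all $i$. Use the groups of Lemma 1 with $t_k=10T_k$, and let $G_K$ be the last nonempty one. Choose positive numbers $m_0,\dots,m_K$ with
$$
m_kT_k\ge\sum_{i\in G_k}\alpha_ir_i,\qquad\sum_km_k^{2/3}\le2\sum_k(10\Gamma_k)^{2/3}.
$$

### A. Allocation of Speed

**Lemma 6** (Speed Budget). There are positive $\lambda_0,\dots,\lambda_K$ such that, with $\lambda_{-1}=0$,
$$
\lambda_k\ge\frac{\lambda_{k-1}}2,\qquad\sum_{j=0}^k\frac{m_j}{(\lambda_j+\dots+\lambda_k)^{3/2}}\le\kappa\qquad(0\le k\le K), \tag{7}
$$
and $\sum_k\lambda_k\le C_1\mathcal C$, where $C_1\ge1$ is absolute.

*Proof.* Choose each $\lambda_k$ in turn to be minimal subject to (7). In particular, $\lambda_j\ge(m_j/\kappa)^{2/3}$.

Let $S$ be the set of $k$ for which the second inequality is an equality. Multiply these equalities by $\lambda_k$ and sum. Comparison with $\int s^{-3/2}ds$ gives
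$$
\kappa\sum_{k\in S}\lambda_k\le\sum_jm_j\sum_{k\ge j}\frac{\lambda_k}{(\lambda_j+\dots+\lambda_k)^{3/2}}\le3\sum_jm_j\lambda_j^{-1/2}\le3\kappa^{1/3}\sum_jm_j^{2/3}.
$$
For $k\notin S$ we have $\lambda_k=\lambda_{k-1}/2$, so these indices contribute at most half of the total. Hence $\sum_k\lambda_k\le6\kappa^{-2/3}\sum_jm_j^{2/3}$, and Lemma 1 completes the proof. ∎

From now on assume $C_1\mathcal C\le1/2$. Put $v_{-1}=1$ and $v_k=v_{k-1}-\lambda_k$, so that every $v_k\ge1/2$. For $\|\mathbf u\|\le v_k$, define
$$
\Delta_k(\mathbf u)=v_{k-1}-\|\mathbf u\|,\qquad E_k(\mathbf u)=\{\mathbf w:\|\mathbf u+\mathbf w\|\le v_{k-1},\ \|\mathbf u-\mathbf w\|\le v_{k-1}\},
$$
$$
\psi_k(\mathbf u)=\frac12-\frac1{4\kappa}\sum_{j=1}^k\frac{m_j}{\Delta_j(\mathbf u)^{3/2}} .
$$
Since $\Delta_j(\mathbf u)\ge\lambda_j+\dots+\lambda_k$, (7) gives $1/4\le\psi_k(\mathbf u)\le1/2$. The symmetric convex set $E_k(\mathbf u)$ is a centered Macbeath region of the velocity disk. It lies in the unit disk, and $E_k(\mathbf u)\subset E_{k-1}(\mathbf u)$.

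Let $R_k(\mathbf u)$ be the centered rectangle with half-side $\Delta_k(\mathbf u)$ along $\mathbf u$ and half-side $\sqrt{\Delta_k(\mathbf u)}$ across it. Use a fixed direction if $\mathbf u=0$. Obtain $B_k(\mathbf u)$ from $\rho T_kR_k(\mathbf u)$ by rounding both half-sides down to integer powers of $2$.

**Lemma 7** (Geometry of the Boxes). For $\|\mathbf u\|,\|\mathbf u'\|\le v_k$:

1. $\frac14\rho T_kE_k(\mathbf u)\subset B_k(\mathbf u)\subset2\rho T_kE_k(\mathbf u)$, and $B_k(\mathbf u)$ has area at least $\rho^2T_k^2\Delta_k(\mathbf u)^{3/2}$.
2. If $k\ge1$, then $B_{k-1}(\mathbf u)\subset\frac1{32}B_k(\mathbf u)$. Translates of $B_{k-1}(\mathbf u)$ tile both $B_k(\mathbf u)$ and $\frac1{16}B_k(\mathbf u)$.
3. If $\mathbf u'\in\mathbf u+\frac12E_k(\mathbf u)$, then $\frac12E_k(\mathbf u)\subset E_k(\mathbf u')\subset\frac32E_k(\mathbf u)$.

*Proof.* Write $v=v_{k-1}$ and $\Delta=\Delta_k(\mathbf u)\le v$. A vector in $E_k(\mathbf u)$ has component at most $\Delta$ along $\pm\mathbf u$, and squared norm at most $v^2-\|\mathbf u\|^2\le2\Delta$. Also $(v-\Delta/2)^2+\Delta/4\le v^2$, since $v\ge1/2$. Thus $\frac12R_k\subset E_k\subset2R_k$, which gives part 1.

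By (7), $\Delta_{k-1}(\mathbf u)\le3\Delta$. The ratio of corresponding sides in part 2 is therefore a power of $2$ that is at most $6/\Lambda$. This proves part 2.

For part 3, if $\mathbf w\in E_k(\mathbf u)$, then $\mathbf u'\pm\mathbf w/2\in\mathbf u+E_k(\mathbf u)$ has norm at most $v$. If $\mathbf w\in E_k(\mathbf u')$, then $\mathbf u\pm\frac23\mathbf w=\frac23(\mathbf u'\pm\mathbf w)+\frac13(\mathbf u-2(\mathbf u'-\mathbf u))$ has norm at most $v$. ∎

### B. Plans and Their Refinement

Fix the defender paths for the moment. Define $f_i(\mathbf x,t)=1/T_0$ if
$$
t\ge\tau_i/2\quad\text{and}\quad\big|\,\|\mathbf x-\mathbf x_{D_i}(t)\|-r_i\big|\le(2+\alpha_i)T_0,
$$
and $f_i(\mathbf x,t)=0$ otherwise. Then
$$
\int f_i(\mathbf x,t)\,d\mathbf x\le4\pi(2+\alpha_i)r_i\le38\,\alpha_ir_i. \tag{8}
$$
Let $F_k=\sum_{j>k}\sum_{i\in G_j}f_i$. The *windows* of level $k$ are the intervals $[nT_k,(n+2)T_k]$, $n=0,1,\dots$.

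A *plan of level $k$* consists of a piecewise linear path $\mathbf c$ from $\mathbf x_A(0)$ and, for each window $W$, a vector $\mathbf u_W$ with $\|\mathbf u_W\|\le v_k$ and a box $Q_W\in\{B_k(\mathbf u_W),\frac1{16}B_k(\mathbf u_W)\}$. It must satisfy three conditions.

(a) The path $\mathbf c$ has speed at most $v_k$, and its velocity changes at most five times in any interval of length $T_k$.

(b) On $W$, $\dot{\mathbf c}\in\mathbf u_W+\frac12E_k(\mathbf u_W)$ almost everywhere.

(c) The *exposure* of $W$ is bounded:
$$
\frac1{|Q_W|}\int_{Q_W}\int_WF_k(\mathbf c(t)+\boldsymbol\xi,t)\,dt\,d\boldsymbol\xi\le\psi_k(\mathbf u_W).
$$

The restriction of a plan to $[0,t]$ consists of the path on $[0,t]$ and the data of the windows contained in $[0,t]$.

**Lemma 8** (Refinement). A plan of level $k\ge1$ with path $\mathbf c$ can be refined to a plan of level $k-1$ whose path $\mathbf c'$ satisfies $\|\mathbf c'-\mathbf c\|\le2\rho T_k$. The new plan on $[0,t]$ depends only on the old plan and $F_{k-1}$ on $[0,t+2T_k]$.

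*Proof.* Write $T=T_k$ and $B_W=B_{k-1}(\mathbf u_W)$. Every choice below is made by a fixed rule from the data of the windows involved.

*Step 1: one offset for each window.* Let
$$
g_W(\boldsymbol\xi)=\int_WF_{k-1}(\mathbf c(t)+\boldsymbol\xi,t)\,dt .
$$
By (c), (8) and Lemma 7, the mean of $g_W$ over $Q_W$ is at most
$$
\psi_k(\mathbf u_W)+\frac{2T\cdot38\,m_kT}{(\rho/16)^2T^2\Delta_k(\mathbf u_W)^{3/2}}=\psi_{k-1}(\mathbf u_W)\le\frac12 .
$$
Tile $Q_W$ by translates of $B_W$. Choose a row of tiles on which the mean is at most $\psi_{k-1}(\mathbf u_W)$. In that row, choose a tile $\boldsymbol\xi_W+B_W$ with the same property.

For the first window $g_W=0$, because $F_{k-1}$ vanishes before time $5T$. There we take $\boldsymbol\xi_W=0$ and use the central band of the same width as the row.

*Step 2: transitions between offsets.* Let $W,W'$ be consecutive windows. By (a), their overlap contains an interval $I$ of length $T/6$ inside which $\mathbf c$ has a constant velocity $\mathbf u$. Put
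$$
H=\tfrac1{192}\rho TE_k(\mathbf u),\qquad Q^*=\tfrac1{16}B_{k-1}(\mathbf u).
$$
By (b), part 3 of Lemma 7 applies to $\mathbf u_W$ and $\mathbf u$ at both levels $k$ and $k-1$. Together with part 1, it gives
$$
H\subset\tfrac12Q_W,\qquad Q_W\subset4\rho TE_k(\mathbf u)=768H,\qquad Q^*\subset B_W\subset256\,Q^*. \tag{9}
$$
The same inclusions hold for $W'$.

For $\boldsymbol\zeta\in H$, define an offset path $\boldsymbol\varphi$ as follows. In its first part, it rests at $\boldsymbol\xi_W$ for time $\theta T$, moves along the chosen row, and then moves perpendicularly to the row until it reaches $\boldsymbol\zeta$. On each leg, its speed is the corresponding side length of $Q_W$ divided by $\theta T$. Its second part is the time reversal of the same construction for $W'$.

The total duration $d$ is at most $6\theta T$. By (9),
$$
\dot{\boldsymbol\varphi}\in(8\rho/\theta)E_k(\mathbf u)=\tfrac12E_k(\mathbf u). \tag{10}
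$$

Choose $\boldsymbol\zeta$ uniformly in $H$. Independently, choose a starting time $s$ uniformly in the first half of $I$, so that $[s,s+d]\subset I$. The exposure of the transition is
$$
Z=\frac1{|Q^*|}\int_{Q^*}\int_0^dF_{k-1}\big(\mathbf c(s+a)+\boldsymbol\varphi(a)+\boldsymbol\xi,\ s+a\big)\,da\,d\boldsymbol\xi .
$$
Write $\langle g\rangle_S$ for the mean of $g$ over $S$. After averaging over $s$ and using (9), the first part of $\boldsymbol\varphi$ contributes at most
$$
\frac{12\cdot256^2}{T}\int\langle g_W\rangle_{\boldsymbol\varphi(a)+B_W}\,da\le12\cdot256^2\,\theta\,\big(\langle g_W\rangle_{\rm tile}+\langle g_W\rangle_{\rm row}+\langle g_W\rangle_{{\rm col}(\boldsymbol\zeta)}\big).
$$
Here ${\rm col}(\boldsymbol\zeta)$ is the band across $Q_W$ that is perpendicular to the row, one tile wide, and centered on $\boldsymbol\zeta$. It lies in $Q_W$ because $H$ and $B_W$ lie in $\frac12Q_W$. The inequality follows from Fubini's theorem: on each leg, the tile moves inside its band at a speed that would cover the band's length in time $\theta T$.

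The first two means are at most $1/2$. A given point belongs to ${\rm col}(\boldsymbol\zeta)$ only for a set of $\boldsymbol\zeta$ whose area is at most that of one column. Therefore
$$
\mathbb E\langle g_W\rangle_{{\rm col}(\boldsymbol\zeta)}\le\frac{|Q_W|}{|H|}\langle g_W\rangle_{Q_W}\le\frac{768^2}2 .
$$
The second part of $\boldsymbol\varphi$ obeys the same estimate. Thus
$$
\mathbb EZ\le24\cdot256^2\,(1+768^2/2)\,\theta<1/4 .
$$
Fix $s$ and $\boldsymbol\zeta$ with $Z\le1/4$.

*Step 3: the new plan.* Let $\mathbf c'(t)=\mathbf c(t)+\boldsymbol\varphi(t-s)$ during each transition. Before the first transition and between transitions, let $\mathbf c'=\mathbf c+\boldsymbol\xi_W$ for the corresponding window $W$.

By (10), $\mathbf c'$ has speed at most $v_{k-1}$. Each transition adds at most five changes of velocity. The rests separate these from all other changes by at least $\theta T=2T_{k-1}$. Hence (a) holds.

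A window of level $k-1$ has length $\theta T$, and there are two cases.

- If it meets the closed interval between the two rests of a transition, it lies inside that transition. Give it the vector $\mathbf u$ and the box $Q^*$. Condition (b) follows from (10), and (c) follows from $Z\le1/4\le\psi_{k-1}(\mathbf u)$.
- Otherwise it lies in some $W$, and $\mathbf c'=\mathbf c+\boldsymbol\xi_W$ throughout it. Give it the vector $\mathbf u_W$ and the box $B_W$. Condition (b) is inherited, and (c) follows from the choice of the tile.

All offsets lie in the boxes $Q_W$, so they have norm at most $2\rho T$. Finally, the construction up to time $t$ uses only windows of level $k$ that begin by time $t$. These end by $t+2T$. ∎

### C. Evasion

**Theorem 2** (Evasion at Nearly Full Speed). Under Assumption 1, suppose that $C_1\mathcal C\le1/2$, where $C_1$ is the absolute constant of Lemma 6. For every team strategy and every $\mathbf u$ with $\|\mathbf u\|\le1-C_1\mathcal C$, there is an attacker path that is never captured and satisfies
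$$
\|\mathbf x_A(t)-\mathbf x_A(0)-t\mathbf u\|\le\tau_N\qquad(t\ge0).
$$

*Proof.* First fix any admissible defender paths. We have $F_K=0$ and $\|\mathbf u\|\le v_K$. The path $\mathbf x_A(0)+t\mathbf u$, with vector $\mathbf u$ and box $B_K(\mathbf u)$ in every window, is therefore a plan of level $K$.

Refine it to a plan of level $0$, with path $\mathbf c_0$. This path has speed at most $1$. Its distance from $\mathbf x_A(0)+t\mathbf u$ is at most $2\rho\sum_kT_k\le\tau_N$.

Suppose that $\mathbf c_0$ is first captured at time $t_c$, by $D_i$. The distance between them is then $r_i$, and $t_c>\tau_i$ by Assumption 1. Choose a window $W$ of level $0$ containing $[t_c-T_0,t_c]$.

Every $\boldsymbol\xi\in Q_W$ has norm at most $T_0$, and the relative speed of the two players is at most $1+\alpha_i$. Hence $f_i(\mathbf c_0(t)+\boldsymbol\xi,t)=1/T_0$ on $[t_c-T_0,t_c]$. The exposure of $W$ is at least $1$, contradicting (c).

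It remains to account for the defenders' reaction to $A$. Let $\Psi$ map an attacker path to the path $\mathbf c_0$ built against the team's response. By Lemma 8, $\mathbf c_0$ on $[0,t]$ uses the paths of $G_j$ only up to time
$$
t+2(T_1+\dots+T_j)\le t+4T_j .
$$
These defenders have delays at least $10T_j$. So if two attacker paths agree on $[0,t]$, their images under $\Psi$ agree on $[0,t+T_0]$.

All attacker paths agree at time $0$. The iterates of $\Psi$ therefore stabilize on every bounded interval, and their limit is a fixed point. This fixed point is the required path. ∎

## V. Winning Conditions and Examples

### A. Winning Conditions

Define the attacker's *sustained speed* by
$$
v^*=\inf_{\text{team strategies}}\ \ \sup_{\text{paths never captured}}\ \limsup_{t\to\infty}\frac{\|\mathbf x_A(t)\|}t,
$$
where an empty supremum is $0$.

**Theorem 3** (Capacity Criterion). Under Assumption 1, for deterministic team strategies in the plane,
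$$
c_\varepsilon\min\{1,\mathcal C\}\le1-v^*\le2C_1\min\{1,\mathcal C\}.
$$
Moreover:

1. If $\mathcal C>1/c_\varepsilon$, the team guarantees capture with $J\ge\operatorname{dist}(\bigcup_i\mathcal R_i,\mathcal T)-C_\varepsilon\tau_N$.
2. If $\mathcal C\le1/(2C_1)$, the team cannot guarantee capture. Against every team strategy, $A$ can reach any given target that contains a closed disk of radius $\tau_N$.

*Proof.* The lower bound and part 1 follow from Theorem 1. The upper bound follows from Theorem 2 when $C_1\mathcal C\le1/2$, and from $v^*\ge0$ otherwise. For part 2, apply Theorem 2 with $\mathbf u$ directed at the center of the disk. ∎

### B. Examples

In these examples $\varepsilon$ is fixed and physical units are restored.

*Equal delays.* If every delay equals $\tau$, then $\mathcal C=(M_N/(\bar v_A^2\tau))^{2/3}$. The largest tolerable delay is of order $\sum_i\bar v_{D_i}r_i/\bar v_A^2$. For one defender it is of order $(\bar v_D/\bar v_A)\,r/\bar v_A$. The condition $r>\bar v_A\tau$ is therefore not necessary, and it can be conservative by an arbitrarily large factor.

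*Identical vehicles.* Suppose that all defenders have speed $\bar v_D$ and radius $r$. Since $\frac23i^{-1/3}\le i^{2/3}-(i-1)^{2/3}\le i^{-1/3}$, the critical capture radius is of order
$$
\frac{\bar v_A^2}{\bar v_D}\Big(\sum_{i=1}^Ni^{-1/3}\tau_i^{-2/3}\Big)^{-3/2}.
$$
This gives an exact dichotomy for an infinite sequence of delays $\tau_1\le\tau_2\le\cdots$. The following are equivalent:

- for every $r>0$, some finite initial segment of the sequence guarantees capture;
- $\sum_ii^{-1/3}\tau_i^{-2/3}=\infty$.

*Weak defenders.* Suppose that $\bar v_{D_i}r_i/(\bar v_A^2\tau_i)=\gamma\le1$ for every $i$. With equal delays, order $\gamma^{-1}$ defenders are necessary and sufficient. With delays $\tau_i=2^i\tau$, Lemma 1 shows that order $\gamma^{-2/3}$ suffice. No choice of delays does better, because $\mathcal C\le N\gamma^{2/3}$.

In particular, a team may guarantee capture although none of its subteams of a prescribed size can. The reduction to two defenders used in [10] therefore does not extend to arbitrary delays.

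## VI. Conclusion

For deterministic strategies in the plane, the delay capacity (1) determines up to constant factors whether a team of faster defenders can guarantee capture, and how much it can slow the attacker. Groups at different delay scales cooperate by successively reducing the attacker's sustained speed. The evasion theorem shows that no other form of cooperation does better by more than a constant factor. The constants in the two bounds are far apart and have not been optimized. Sharp constants, higher dimensions and randomized defenders are not treated here.
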